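\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{assumption}{Assumption}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Cluster centers for $f$-separable distortion measures without concavity: monotone updates and divergence-free rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized DP-means computes a cluster center by minimizing $\sum_i f(d_\phi(x_i,\theta))$, where $d_\phi$ is a Bregman divergence and $f$ is increasing. Kobayashi and Watanabe proved that a reweighted mean decreases this objective when $f$ is concave. We show that their rule needs concavity, and give a damped rule that is monotone for every differentiable increasing $f$ and equals theirs in the concave case. For smooth convex $f$ with positive derivative, the objective approaches its global infimum at rate $O(L/t)$ in dimension $L$, with no condition on the curvature of $\phi$. For an arbitrary convex $f$ and $n$ data points, a variant finds a center that is optimal up to a factor $1+\eps$ in the distortions after $O(L\eps^{-2}\ln^3(n/\eps))$ weighted means. This bound depends on neither $f$, nor $\phi$, nor the positions of the data. We also prove that the factor $L$ is necessary for methods of this type.
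\end{abstract}

\begin{highlights}
\item The monotone center update is extended from concave to increasing $f$.
\item For convex $f$, rates of convergence hold uniformly over Bregman divergences.
\item A volume argument replaces the number of data points by the dimension.
\item A lower bound shows that the dimension cannot be removed.
\end{highlights}
\end{frontmatter}

\section{Introduction}
$K$-means and its extension DP-means \cite{kj}, which also estimates the number of clusters, are fast because each cluster center is an arithmetic mean. This remains true for every Bregman divergence $d_\phi$ \cite{banerjee}. The mean, however, minimizes only the average distortion. To control the influence of outliers or the size of the largest distortion, Kobayashi and Watanabe \cite{kw} applied an increasing function $f$ to each distortion. Their Theorem~1 states that, for concave $f$ and any Bregman divergence, the mean weighted by $f'$ does not increase the objective. For convex $f$ they turn to generic descent methods, with no bound on the number of iterations and, for general $\phi$, no guarantee of reaching the optimal center. Their later paper \cite{kw2} studies the unbiasedness of the estimating equation.

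For the squared distance, reweighting is well understood. Concavity is the standard condition for descent \cite{aftab}, rates are known for Weiszfeld's method \cite{beck}, and damping handles higher powers \cite{karlovitz,adil}. For general divergences, Bregman power $k$-means \cite{vellal} again relies on concavity. Nock and Nielsen \cite{nock} treated the maximum distortion by running the algorithm of B\u{a}doiu and Clarkson \cite{bc} in the coordinates $\nabla\phi$, and their analysis involves the curvature of $\phi$.

The center problem can also be seen as optimization over a convex set of distortion vectors, on which a weighted mean solves the linear subproblem. The usual bound for the Frank--Wolfe method \cite{fw,jaggi} depends on the size of this set, which is in general unbounded here. Cutting-plane and related methods \cite{lsw,logoracle} have a logarithmic dependence on the accuracy, but they maintain a localization region, and their stated bounds also refer to the size of the set. The closest results that avoid this dependence are the resource-sharing algorithms of Grigoriadis and Khachiyan \cite{gk} and Garg and K\"onemann \cite{garg}. For the maximum distortion of $n$ points at fixed accuracy, their analyses give about $n\ln n$ weighted means, and hence a running time quadratic in $n$.

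In this paper, we remove concavity from the theorem of \cite{kw} and, for convex $f$, strengthen monotonicity to global convergence at an explicit rate. As in \cite{kw}, the results hold for general Bregman divergences. They are summarized in Table~\ref{tab}. The update is a Frank--Wolfe step taken in the coordinates of \cite{nock}, and its monotonicity is elementary. Our main contribution is the analysis of its speed. As in \cite{garg}, a short step is charged to the relative growth of one distortion. We measure this growth by a single volume instead of $n$ separate counters, which replaces $n$ by the dimension $L$. To our knowledge, this gives the first approximation schemes for the power mean and the maximum distortion that are nearly linear in $n$, polynomial in $L$, and uniform over Bregman divergences.

\begin{table}[t]\footnotesize\centering
\caption{Guarantees for one cluster of $n$ points in $\R^L$. In the last four rows the error is relative and the constants do not depend on $\phi$ or the data.}\label{tab}
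\begin{tabular}{lll}\toprule
objective & guarantee & reference\\\midrule
concave $f$ & monotone decrease & \cite{kw}\\
increasing $f$ & monotone decrease & Theorem~\ref{th:mono}\\
smooth convex $f$, $f'>0$ & error $O(L/t)$ after $t$ updates & Theorem~\ref{th:rate}\\
maximum distortion & $O(L\ln n\,(\ln n+\eps^{-2}))$ updates & Corollary~\ref{cor:max}\\
power mean, $\beta\ge1$ & $O(L\beta\eps^{-1}\ln(n/\eps))$ updates & Theorem~\ref{th:pow}\\
arbitrary convex $f$ & $O(L\eps^{-2}\ln^3(n/\eps))$ updates & Theorem~\ref{th:univ}\\
power mean, fixed $\beta>1$ and $\eps$ & $\Omega(L)$ evaluations are needed & Theorem~\ref{th:lower}\\\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} recalls generalized DP-means. Section~\ref{sec:alg} constructs the update and proves monotonicity. Section~\ref{sec:rate} derives the rates, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:tbd} considers the total Bregman divergence, and Section~\ref{sec:end} closes with the limitations of the results.

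\section{Generalized DP-means}\label{sec:pre}
Let $\phi$ be a convex function on a convex set $\mathcal X\subseteq\R^L$. We assume that $\phi$ is differentiable and strictly convex on the interior $\Omega$ of $\mathcal X$, and that $\nabla\phi(\Omega)$ is convex. The last condition holds for additive $\phi$ on a product of intervals and for $\phi$ of Legendre type \cite[Theorem 26.5]{rock}. In particular, it holds for every differentiable strictly convex $\phi:\R^L\to\R$, which is the setting of \cite{kw}. The Bregman divergence is
\[
d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\ip{x-\theta}{\nabla\phi(\theta)},\qquad x\in\mathcal X,\ \theta\in\Omega .
\]

Let $f:[0,\infty)\to\R$ be nondecreasing. Generalized DP-means minimizes the sum of $f(d_\phi(x,\theta))$ over all data points $x$ and their centers $\theta$, plus a penalty $f(\lambda)$ per cluster. It alternates two steps. The first assigns each point to its nearest center, or opens a cluster at the point if the distortion exceeds $\lambda$. The second updates each center separately.

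We therefore fix one cluster $x_1,\dots,x_n\in\mathcal X$ whose points are not all equal and whose mean $\bar x$ lies in $\Omega$. Every mean with positive weights then lies in $\Omega$. Put
\[
u(\theta)=\bigl(d_\phi(x_i,\theta)\bigr)_{i=1}^n,\qquad F(z)=\sum_{i=1}^n f(z_i),\qquad R_0=\max_i u_i(\bar x)>0 .
\]
The center problem is to minimize $F(u(\theta))$. Inequalities between vectors are coordinatewise, and $\one=(1,\dots,1)$. Our upper bounds use only the following standard facts about $d_\phi$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $p$ is a probability vector and $\mu=\sum_ip_ix_i\in\Omega$, then $\ip{p}{u(\theta)}=\ip{p}{u(\mu)}+d_\phi(\mu,\theta)$ for all $\theta\in\Omega$.
\item[(ii)] If $\nabla\phi(\theta')=\sum_j\nu_j\nabla\phi(\theta_j)$ is a convex combination, then $u(\theta')=\sum_j\nu_ju(\theta_j)-c\one$ for some $c\ge0$.
\item[(iii)] The vector $\one$ and all vectors $u(\theta)$ lie in a subspace $V\subseteq\R^n$ of dimension $r\le L+2$.
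\end{enumerate}
\end{lemma}
\begin{proof}
The map $x\mapsto d_\phi(x,\theta)-d_\phi(x,\mu)$ is affine, so its $p$-average is its value at $\mu$. This is (i). The map $x\mapsto\sum_j\nu_jd_\phi(x,\theta_j)-d_\phi(x,\theta')$ is affine with zero gradient and is nonnegative at $x=\theta'$. This is (ii). For (iii), take the span of $\one$, $(\phi(x_i))_i$ and the $L$ coordinate vectors $(x_i^{(l)})_i$. \qed
\end{proof}
By (i) with equal weights,
\begin{equation}\label{eq:R0}
\sum_iu_i(\theta)\ge R_0\qquad\text{for all }\theta\in\Omega .
\end{equation}

\section{Construction of the damped algorithm}\label{sec:alg}
\subsection{Derivation of the update rule}
At the current center $\theta$, write $u=u(\theta)$ and
\[
w_i=f'(u_i),\qquad W=\sum_iw_i,\qquad p=w/W,\qquad \mu=\sum_ip_ix_i .
\]
The rule of \cite{kw} replaces $\theta$ by $\mu$. We say that it is \emph{defined} at $\theta$ if the derivatives $w_i$ exist, $W>0$ and $\mu\in\Omega$. In that case put
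\[
s=u(\mu),\qquad\delta=s-u,\qquad g=d_\phi(\mu,\theta)=-\ip{p}{\delta},
\]
where the last equality is Lemma~\ref{lem:basic}(i). If $g=0$, then $\mu=\theta$ and the center is left unchanged. Otherwise we move to
\begin{equation}\label{eq:update}
\theta^+=(\nabla\phi)^{-1}\bigl((1-\gamma)\nabla\phi(\theta)+\gamma\nabla\phi(\mu)\bigr),
\end{equation}
where $\gamma\in(0,1]$ satisfies the Armijo condition
\begin{equation}\label{eq:armijo}
F(u+\gamma\delta)\le F(u)-\tfrac12\gamma Wg .
\end{equation}
By \emph{backtracking} we mean taking the first of $1,\frac12,\frac14,\dots$ that satisfies \eqref{eq:armijo}. This test requires no further evaluation of $\phi$.

\subsection{Monotone decrease for every increasing function}
\begin{theorem}\label{th:mono}
Let $f$ be nondecreasing. Whenever the rule of \cite{kw} is defined at $\theta$ and $\mu\ne\theta$, backtracking terminates and
\[
F(u(\theta^+))\le F(u(\theta))-\tfrac12\gamma Wd_\phi(\mu,\theta)<F(u(\theta)).
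\]
If $f$ is concave, then $\gamma=1$ and $\theta^+=\mu$.
\end{theorem}
\begin{proof}
The derivative of $\gamma\mapsto F(u+\gamma\delta)$ at $0$ is $-Wg<0$, so \eqref{eq:armijo} holds for small $\gamma$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:slack}
u(\theta^+)=u+\gamma\delta-c\one\quad\text{with }c\ge0 .
\end{equation}
Hence $F(u(\theta^+))\le F(u+\gamma\delta)$. For concave $f$ we have $F(u+\delta)\le F(u)-Wg$, so the first trial is accepted. \qed
\end{proof}

\begin{corollary}
Normalize $f(0)=0$. With the center update \eqref{eq:update}, no step of generalized DP-means increases its objective.
\end{corollary}
\begin{proof}
A reassignment does not increase a distortion. Opening a cluster replaces a term $f(d)$ with $d>\lambda$ by $f(0)+f(\lambda)\le f(d)$. Theorem~\ref{th:mono} covers the center step. \qed
\end{proof}

The next theorem shows that some change of the original rule is unavoidable. Its proof is in \ref{app:conv}.

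\begin{theorem}\label{th:conv}
Suppose that $f$ has a positive derivative on $(0,\infty)$ and is not concave there. Then there are a differentiable strictly convex $\phi:\R\to\R$, a dataset and a center $\theta$ with $F(u(\mu))>F(u(\theta))$.
\end{theorem}

\subsection{Step size and computational time}
Backtracking can be avoided under the following relaxation of concavity.
\begin{assumption}\label{as}
The function $f$ is differentiable on $[0,\infty)$, $f'>0$, and $e^{-\kappa z}f'(z)$ is nonincreasing for some $\kappa\ge0$.
\end{assumption}
The case $\kappa=0$ is concavity. For $\beta>1$, the two families of \cite{kw} are, up to affine changes, $f(z)=e^{(\beta-1)z}$ (log-sum-exp) and $f(z)=(z+a)^\beta$ (power mean). The first has $\kappa=\beta-1$. The second has $\kappa=(\beta-1)/a$ if $a>0$, and Section~\ref{sec:pow} treats $a=0$. The logistic sigmoid has $\kappa=1$.

\begin{lemma}\label{lem:step}
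Under Assumption~\ref{as}, let $g>0$, $A=\sum_ip_i|\delta_i|$ and $B=\max_i|\delta_i|$. Then \eqref{eq:armijo} holds whenever
\[
0<\gamma\le\bar\gamma:=\min\Bigl\{1,\frac{g}{2\kappa AB}\Bigr\}\qquad(\bar\gamma=1\text{ if }\kappa=0).
\]
\end{lemma}
\begin{proof}
For $y$ of either sign with $z+y\ge0$, the assumption gives $f(z+y)-f(z)\le f'(z)\int_0^ye^{\kappa\tau}d\tau$. The integral is at most $y+\kappa y^2$ when $\kappa|y|\le1$. Since $g\le A$, we have $\kappa\gamma|\delta_i|\le\frac12$. Therefore
\[
F(u+\gamma\delta)-F(u)\le W(-\gamma g+\kappa\gamma^2AB)\le-\tfrac12\gamma Wg ,
\]
as required. \qed
\end{proof}
With $\gamma=\bar\gamma$ and the values $\phi(x_i)$ stored, one update takes $O(Ln)$ operations and a constant number of evaluations of $\phi$, $\nabla\phi$ and $(\nabla\phi)^{-1}$. The arithmetic cost thus has the same order as in the concave case.

\section{Analysis of convergence rate}\label{sec:rate}
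The difficulty is that a point of small weight can be very far from $\mu$. Then $B$ is large, the step is short, and the objective hardly moves. We show that such steps cannot be frequent.

\subsection{A volume potential}
For $v\in V$ with positive coordinates, define
\[
Q(v)=\{y\in V:0\le y\le v\},\qquad\Phi(v)=\ln\operatorname{vol}_rQ(v).
\]
The set $Q(v)$ is compact and convex, and it contains a neighborhood of $v/2$ in $V$. So $\Phi$ is finite. It is nondecreasing in $v$, and $\Phi(\tau v)=\Phi(v)+r\ln\tau$ for $\tau>0$.

\begin{lemma}\label{lem:vol}
If $z\in V$ and $z\ge0$, then $\Phi(v+z)\ge\Phi(v)+\ln(1+\max_iz_i/v_i)$.
\end{lemma}
\begin{proof}
Let $m=\max_iz_i/v_i$, which we may assume positive. The set $Q(v+z)$ contains $Q(v)+[0,z]$. Consider a line parallel to $z$ that meets $Q(v)$. The coordinate attaining $m$ shows that the intersection has length at most $\|z\|/m$. Adding the segment $[0,z]$ increases this length by $\|z\|$, hence by a factor of at least $1+m$. Fubini's theorem gives the claim. \qed
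\end{proof}

\subsection{Rate for a general function $f$}
\begin{theorem}\label{th:rate}
Under Assumption~\ref{as}, let $\theta_0,\theta_1,\dots$ be generated by \eqref{eq:update}, with backtracking or with $\gamma=\bar\gamma$. Suppose that $u(\theta_t)\le R\one$ for all $t$, and put $H=R\max\{1,4\kappa R\}$.
\begin{enumerate}
\item[(a)] If $f$ is convex, then $R=f^{-1}\bigl(F(u(\theta_0))-(n-1)f(0)\bigr)$ is always a valid choice, and
\begin{equation}\label{eq:rate}
M(u(\theta_t))-\inf_\theta M(u(\theta))\le\frac{14(L+3)\Lambda H}{t+1}
\end{equation}
holds with $M=F/n$ and $\Lambda=f'(R)$. If the $f$-mean $M(z)=f^{-1}(F(z)/n)$ is also convex, then \eqref{eq:rate} holds for it with $\Lambda=1$.
\item[(b)] For any $f$ satisfying the assumption, let $\omega=\min_{[0,2R]}f'$ and $D=(F(u(\theta_0))-nf(0))/(n\omega)$. For every $\eps>0$, the fixed-point residual $g_t=d_\phi(\mu_t,\theta_t)$ is at most $\eps$ for some $t\le4(L+3)H(\eps+2D)/\eps^2$.
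\end{enumerate}
\end{theorem}
In (a), the divergence and the data enter only through the initial value of the objective. The $f$-mean is convex for both families of \cite{kw} when $\beta>1$.

\begin{proof}
\emph{Step 1: the volume inequality.} Consider an update with $g>0$, and let $S=\max_is_i$. We have $g\le\ip pu\le R$, $A\le\ip p{u+s}\le2R$ and $B\le S+R$. Lemma~\ref{lem:step} gives $\gamma\ge\bar\gamma/2$, so
\begin{equation}\label{eq:long}
\frac{\gamma(S+R)}{2R}\ge\frac14\min\Bigl\{1,\frac g{4\kappa R^2}\Bigr\}\ge\frac g{4H}.
\end{equation}
Put $v=u+R\one$ and $v^+=u(\theta^+)+R\one$. Both lie between $R\one$ and $2R\one$, and $u\le v/2$. With $c$ as in \eqref{eq:slack},
\[
(1+c/R)\,v^+\ge v^++c\one=v-\gamma u+\gamma s\ge(1-\gamma/2)\,v+\gamma s .
\]
Define $\alpha=\ln(1+c/R)-\ln(1-\gamma/2)$. Lemma~\ref{lem:vol} yields
\[
\Phi(v^+)-\Phi(v)+r\alpha\ge\ln\Bigl(1+\frac{\gamma S}{2R}\Bigr).
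\]
We add the inequality $\alpha\ge\ln(1+\gamma/2)$ and use \eqref{eq:long} and $g\le H$:
\[
\Phi(v^+)-\Phi(v)+(r+1)\alpha\ge\ln\Bigl(1+\frac g{4H}\Bigr)\ge\frac g{5H}.
\]
Between $R\one$ and $2R\one$ the potential varies by at most $r\ln2$. Hence, over any run of updates with $g_t>0$,
\begin{equation}\label{eq:sum}
\sum_{t=j}^{k-1}g_t\le5H\Bigl(r\ln2+(r+1)\sum_{t=j}^{k-1}\alpha_t\Bigr).
\end{equation}

\emph{Step 2: convex $f$.} The stated $R$ is valid because $F(u(\theta_t))$ does not increase. Write $u_t=u(\theta_t)$, and let $\Delta_t$ be the left side of \eqref{eq:rate}. In both cases $M$ is convex and $M=\psi\circ F$ with $\psi$ concave and $\psi'>0$. Thus $\nabla M(u_t)=m_tp_t$, where $m_t=\psi'(F(u_t))W_t$.

We claim that $m_t\le\Lambda$. This is clear for $M=F/n$. For the $f$-mean, it follows from $\tau m_t\le M(u_t+\tau\one)-M(u_t)\le\tau+R$ as $\tau\to\infty$.

Convexity of $M$ and Lemma~\ref{lem:basic}(i) give $\Delta_t\le m_tg_t\le m_tR$. By convexity of $M$, \eqref{eq:slack}, \eqref{eq:armijo} and concavity of $\psi$,
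\[
M(u_{t+1})+c_tm_{t+1}\le M(u_t+\gamma_t\delta_t)\le M(u_t)-\tfrac12\gamma_tm_tg_t .
\]
Therefore $(1+c_t/R)\Delta_{t+1}\le(1-\gamma_t/2)\Delta_t$, that is, $\Delta_{t+1}\le e^{-\alpha_t}\Delta_t$.

Let $\sigma>0$, and suppose that $\sigma<\Delta_t\le2\sigma$ for $j\le t\le k$. Then $\sum_{t=j}^{k-1}\alpha_t\le\ln2$, and $g_t>\sigma/\Lambda$ in this range. So \eqref{eq:sum} gives $k-j\le5(2r+1)(\ln2)\Lambda H/\sigma$. Since $\sigma<\Delta_j\le\Lambda H$, we obtain $k-j+1\le7(r+1)\Lambda H/\sigma$. Summing over $\sigma=\eps,2\eps,4\eps,\dots$, at most $14(r+1)\Lambda H/\eps$ indices satisfy $\Delta_t>\eps$. As $\Delta_t$ is nonincreasing and $r+1\le L+3$, this proves \eqref{eq:rate}.

\emph{Step 3: general $f$.} By \eqref{eq:slack}, $c\le\ip p{u+\gamma\delta}\le R$. Thus $F(u+\gamma\delta)-F(u(\theta^+))\ge n\omega c$, and an update lowers the objective by at least $n\omega(\gamma g/2+c)$. It follows that $\sum_t(\gamma_tg_t/2+c_t)\le D$. Suppose that $g_t>\eps$ for all $t<T$, where $T\ge1$. Then $\eps<R$ and
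\[
\alpha_t\le\gamma_t\ln2+c_t/R\le(2\ln2)(\gamma_tg_t/2+c_t)/\eps .
\]
Now \eqref{eq:sum} gives $T\eps\le5(\ln2)(r+1)H(1+2D/\eps)$, which proves (b). \qed
\end{proof}

\begin{remark}
With backtracking, $e^{-\kappa z}f'(z)$ need only be nonincreasing on $[0,2R]$. Indeed, the proof of Lemma~\ref{lem:step} then applies to $\gamma\le\min\{\bar\gamma,R/B\}$, which still gives \eqref{eq:long}. Hence (a) covers every convex $f\in C^2[0,\infty)$ with $f'(0)>0$, and the algorithm need not know $\kappa$ or $R$.
\end{remark}

\subsection{Log-sum-exp and maximum distortion}
From now on $0<\eps\le1$.
\begin{corollary}\label{cor:max}
Let $\rho^*=\inf_\theta\max_iu_i(\theta)$. A center of maximum distortion at most $(1+\eps)\rho^*$ can be found with $O(L\ln n\,(\ln n+\eps^{-2}))$ updates \eqref{eq:update}. The implied constant is absolute.
\end{corollary}
\begin{proof}
Given a center of maximum distortion $\rho$, use $f(z)=e^{\kappa z}$ with $\kappa=2\ln n/(\eps\rho)$. Its $f$-mean satisfies $M(z)\le\max_iz_i\le M(z)+\eps\rho/2$. As $M$ does not increase along the run, we may take $R=3\rho/2$, and then $H=18\rho\ln n/\eps$. By Theorem~\ref{th:rate}, the error in $M$ is at most $\eps\rho/2$ after $O(L\eps^{-2}\ln n)$ updates. The maximum distortion is then at most $\rho^*+\eps\rho$.

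Start from $\bar x$, where $\rho=R_0\le n\rho^*$ by \eqref{eq:R0}. After $\lceil\log_2n\rceil$ such stages with accuracy $1/2$, we have $\rho\le3\rho^*$. One more stage with accuracy $\eps/3$ completes the proof. \qed
\end{proof}

\subsection{Power mean}\label{sec:pow}
We next obtain a relative error bound that allows $f'(0)=0$. Let $f$ be convex and strictly increasing with $f(0)=0$. For a level $\ell>0$, the Luxemburg norm of $z\ge0$ is
\[
N(z)=\inf\{\tau>0:F(z/\tau)\le\ell\}.
\]
For $f(z)=z^\beta$ and $\ell=n$, it is the power mean. In general $N$ is monotone, convex, homogeneous and symmetric, and $F(z/N(z))=\ell$ for $z\neq0$. Averaging over permutations gives
\begin{equation}\label{eq:sym}
N(z)\ge\frac{N(\one)}n\sum_iz_i .
\end{equation}

Suppose also that $z\mapsto f(z^{1/\beta})$ is concave for some $\beta\ge1$. On $(0,\infty)$, this concavity and the convexity of $f$ order the one-sided derivatives in opposite ways, so $f$ is differentiable there. The tangent inequality for the concave function reads
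\begin{equation}\label{eq:growth}
f(yz)\le f(z)+zf'(z)\frac{y^\beta-1}\beta\qquad(y,z>0).
\end{equation}
Algorithm~\ref{alg} uses the update \eqref{eq:update}, but computes the weights from an upper bound $v$ on the distortions. For the power mean, $w_i$ is proportional to $v_i^{\beta-1}$, so each update takes $O(Ln)$ operations. Inside DP-means, we accept the output only if it improves on the current center.

\begin{algorithm}[t]
\caption{Cluster center with relative error $\eps$}\label{alg}
\DontPrintSemicolon
$\eta=\nabla\phi(\bar x)$, \ $v=R_0\one$\;
\While{true}{
$w_i=f'(v_i/N(v))$ \ $(i=1,\dots,n)$\;
$\mu=\sum_iw_ix_i/\sum_iw_i$, \ $s=u(\mu)$, \ $G=1-\ip ws/\ip wv$\;
\lIf{$G\le\eps/2$}{\Return $\theta=(\nabla\phi)^{-1}(\eta)$}
$b=\max\{1,\max_is_i/v_i\}$, \ $\gamma=G/(4\beta b)$\;
$\eta\leftarrow(1-\gamma)\eta+\gamma\nabla\phi(\mu)$, \ $v\leftarrow(1-\gamma)v+\gamma s$\;
}
\end{algorithm}

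\begin{theorem}\label{th:pow}
Let $f$ be convex and strictly increasing, with $f(0)=0$ and $f(z^{1/\beta})$ concave. Algorithm~\ref{alg} stops after at most $81(L+3)\beta\eps^{-1}\ln(n/\eps)$ updates. Its output satisfies $N(u(\theta))\le(1+\eps)N^*$, where $N^*=\inf_{\theta'}N(u(\theta'))$.
\end{theorem}
\begin{proof}
Since $\gamma\le1/4$, Lemma~\ref{lem:basic} shows that $v\in V$, $v>0$ and $v\ge u((\nabla\phi)^{-1}(\eta))$ throughout. By \eqref{eq:R0} and \eqref{eq:sym}, $N^*\ge R_0N(\one)/n$. So $Y=N(v)/N^*$ is always at least $1$, and is initially at most $n$.

\emph{Accuracy.} Put $z=v/N(v)$. For any $\theta'$, the vector $z'=u(\theta')/N(u(\theta'))$ satisfies $F(z')=F(z)$, so $\ip w{z'}\le\ip wz$ by convexity. Also $\ip ws\le\ip w{u(\theta')}$ by Lemma~\ref{lem:basic}(i). Hence $G\ge1-1/Y$. At termination, $Y\le(1-\eps/2)^{-1}\le1+\eps$.

\emph{Total step length.} In an update $v\mapsto v^+$, put $\xi_i=s_i/v_i-1$ and $\pi_i=w_iv_i/\ip wv$. Then $\sum_i\pi_i\xi_i=-G$, $\sum_i\pi_i|\xi_i|\le2$ and $|\xi_i|\le b$. Since $\beta\gamma b\le1/4$,
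\begin{align*}
\sum_i\pi_i(1+\gamma\xi_i)^\beta&\le\sum_i\pi_ie^{\beta\gamma\xi_i}\le1-\beta\gamma G+2b\beta^2\gamma^2\\
&=1-\beta\gamma G/2\le(1-\gamma G/2)^\beta .
\end{align*}
Apply \eqref{eq:growth} to $z_i$ and $y_i=(1+\gamma\xi_i)/(1-\gamma G/2)$, and sum over $i$. This gives $\sum_if(y_iz_i)\le\ell$, that is, $N(v^+)\le(1-\gamma G/2)N(v)$. Moreover,
\[
GY\ge\max\{Y-1,\eps/2\}\ge(Y-1+\eps)/3 .
\]
So the update multiplies $Y-1+\eps$ by at most $1-\gamma/6$. This quantity starts at most $n$ and stays at least $\eps$, whence $\sum_t\gamma_t\le6\ln(n/\eps)$.

\emph{Number of updates.} We have $\gamma b>\eps/(8\beta)$. By Lemma~\ref{lem:vol},
\begin{align*}
\Phi(v^+)-\Phi(v)&\ge r\ln(1-\gamma)+\ln\bigl(1+\gamma\max_is_i/v_i\bigr)\\
&\ge-\tfrac43r\gamma-\gamma+\ln(1+\gamma b)\ge\frac\eps{9\beta}-\bigl(\tfrac43r+1\bigr)\gamma .
\end{align*}
Since $N(v)$ does not increase, \eqref{eq:sym} gives $v\le nR_0\one$. Thus $\Phi$ never exceeds its initial value by more than $r\ln n$. After $T$ updates,
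\[
\frac{T\eps}{9\beta}\le r\ln n+(8r+6)\ln\frac n\eps\le9(L+3)\ln\frac n\eps ,
\]
which is the stated bound. \qed
\end{proof}

\subsection{Arbitrary convex function}
If the error is measured on the scale of the distortions, the dependence on $f$ disappears as well.
\begin{theorem}\label{th:univ}
Let $f$ be any convex strictly increasing function on $[0,\infty)$. Runs of Algorithm~\ref{alg} with $O(L\eps^{-2}\ln^3(n/\eps))$ updates in total produce a center $\theta$ with
\[
\sum_{i=1}^nf\Bigl(\frac{d_\phi(x_i,\theta)}{1+\eps}\Bigr)\le\inf_{\theta'}\sum_{i=1}^nf\bigl(d_\phi(x_i,\theta')\bigr).
\]
The implied constant is absolute.
\end{theorem}
The proof, given in \ref{app:univ}, replaces $f$ by a function of moderate growth and searches over $\ell$. Limiting the growth of an Orlicz function is a known device; see \cite{kms}. The theorem counts weighted means. Forming the weights also requires solving scalar problems, which do not involve $\phi$.

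\section{Lower bound}\label{sec:lower}
For the squared distance, the smallest enclosing ball can be approximated in a number of iterations independent of $L$ \cite{bc}. This fails for general divergences in the following model.

A \emph{gradient-averaging method} is a deterministic algorithm that is given the data, together with $\phi$ and $\nabla\phi$ at the data points. It evaluates $\phi$ and $\nabla\phi$ at $T$ further points, chosen adaptively. It then outputs a center whose gradient is a convex combination of the gradients it has seen. Algorithm~\ref{alg} is such a method, and so is any deterministic first-order method that outputs one of its evaluation points.

\begin{theorem}\label{th:lower}
Let $1<\beta\le\infty$, $T\le L-1$ and $C<\bigl((L+1)/(T+2)\bigr)^{1-1/\beta}$. For every gradient-averaging method with $T$ evaluations, there are $L+1$ data points and a differentiable strictly convex $\phi:\R^L\to\R$ for which the power mean of order $\beta$ of the output distortions exceeds $C$ times its infimum.
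\end{theorem}
Hence, for fixed $\beta>1$ and $\eps$, Theorem~\ref{th:pow} is optimal in this model up to the factor $\ln n$. The proof is in \ref{app:lower}. It adapts the resisting oracle of Nemirovski and Yudin \cite{ny}. A lower bound in the same spirit for resource sharing appears in \cite{gk}.

\section{Discussion: total Bregman divergence}\label{sec:tbd}
Kobayashi and Watanabe also prove monotonicity, for concave $f$, under the total Bregman divergence. Its distortions have the form $u_i(\theta)=\tau_id_\phi(\theta,x_i)$, with $x_i\in\Omega$ and constants $\tau_i>0$. Lemma~\ref{lem:basic} has the following counterparts.
\begin{enumerate}
\item[(i)] The sum $\ip w{u(\theta)}$ is minimized at the point $\mu$ with $\nabla\phi(\mu)=\sum_iw_i\tau_i\nabla\phi(x_i)/\sum_iw_i\tau_i$.
\item[(ii)] Each $u_i$ is convex, so $\theta^+=(1-\gamma)\theta+\gamma\mu$ satisfies $u(\theta^+)\le(1-\gamma)u(\theta)+\gamma u(\mu)$.
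\item[(iii)] Each $u_i$ is a fixed linear combination of $\phi(\theta)$, the coordinates of $\theta$, and $1$. So $\one$ and the vectors $u(\theta)$ span a space of dimension at most $L+3$.
\end{enumerate}
The proofs of Theorems~\ref{th:mono}, \ref{th:pow} and \ref{th:univ} use nothing more. They remain valid with this $\mu$ and $\theta^+$, with $g=-\ip p\delta$ in place of $d_\phi(\mu,\theta)$, with the unweighted minimizer in place of $\bar x$, and with $L+1$ in place of $L$. Theorem~\ref{th:rate} also uses that the slack in \eqref{eq:slack} is a multiple of $\one$, and we do not claim it here.

\section{Conclusion}\label{sec:end}
We extended the monotone center update of generalized DP-means from concave to increasing functions $f$, and showed that the undamped rule admits no such extension. For convex $f$, a volume argument gave convergence to the global optimum at rates that are uniform over Bregman divergences and linear in the dimension.

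These guarantees concern the center of a given cluster, and the clustering as a whole remains a local search. The analysis assumes exact arithmetic, and we report no experiments. We do not claim that the dependence on $\eps$ is optimal; at very high accuracy, cutting-plane methods should be preferable. It remains open whether the rate $L/t$ is tight for the update \eqref{eq:update} in both parameters at once.

\appendix
\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
Since $f$ is not concave, there are $z>0$ and $\delta\ne0$ with $z+\delta>0$ and $f(z+\delta)-f(z)>f'(z)\delta$. For an integer $m$, put
\[
g=m^{-2},\qquad\delta'=-\frac{\delta+(m+1)g}m .
\]
For large $m$, the numbers $\delta$ and $\delta'$ have opposite signs, both exceed $g$ in absolute value, and $z+\delta'>0$. Let the data consist of $g-\delta$ once and $g-\delta'$ repeated $m$ times. Their mean is $2g$. One of the two values, $x_-$, is negative, and the other, $x_+$, exceeds $2g$.

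We prescribe
\[
\phi(0)=\phi'(0)=0,\qquad\phi(2g)=g,\qquad\phi'(2g)=1,\qquad\phi(x_\pm)=z .
\]
The secant slopes on $[x_-,0]$, $[0,2g]$ and $[2g,x_+]$ are negative, equal to $1/2$, and greater than $1$, respectively. The last claim holds because $z+g-x_+$ equals $z+\delta$ or $z+\delta'$ and so is positive. Hence there is a continuous strictly increasing function $\phi'$ on $\R$ with the prescribed values and with these averages over the three intervals. This defines $\phi$.

At $\theta=0$ all distortions equal $z$, so the weights are equal and $\mu=2g$. Since $d_\phi(x_\pm,2g)=z+g-x_\pm$,
\[
F(u(\mu))-F(u(0))=f(z+\delta)-f(z)+m\bigl(f(z+\delta')-f(z)\bigr).
\]
As $m\to\infty$ we have $m\delta'\to-\delta$, so the right side tends to $f(z+\delta)-f(z)-f'(z)\delta>0$. \qed

\section{Proof of Theorem~\ref{th:univ}}\label{app:univ}
We may assume $f(0)=0$. Put $q=1+\eps$. We prove the theorem with $q^6$ in place of $1+\eps$, which suffices after dividing $\eps$ by a constant.

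\subsection{A fixed level}
Fix $\ell>0$. Replacing $f(z)$ by $f(f^{-1}(\ell)z)/\ell$ and the level by $1$ multiplies $N$ by a constant. So in this subsection we may assume $\ell=f(1)=1$. Then $N(\one)\le n$. Define
\[
\zeta=\frac\eps n,\qquad\beta=1+\frac{2\ln(1/\zeta)}{\ln q},\qquad\tilde f(z)=\inf_{y>0}\bigl\{f(y)+\zeta z^\beta y^{1-\beta}\bigr\}.
\]
The expression in braces is jointly convex in $(z,y)$ and affine in $z^\beta$. Thus $\tilde f$ is convex and $\tilde f(z^{1/\beta})$ is concave. Also $\tilde f(0)=0$, and for $z>0$ the infimum is attained and positive. So $\tilde f$ satisfies the hypotheses of Theorem~\ref{th:pow}. Let $\tilde F$ and $\tilde N$ be the associated sum and norm at level $1$.

If $F(z)\le1$, then $z\le\one$. Since $\tilde f(z_i)\le f(z_i)+\zeta z_i$, we get $\tilde F(z)\le q$, and so $\tilde F(z/q)\le1$. Hence $\tilde N\le qN$.

Conversely, let $\tilde F(z)\le1$. Let $y_i$ attain the infimum for $z_i$, with $y_i=0$ if $z_i=0$. Then $F(y)\le1$. If $z_i>qy_i$, then $\zeta z_iq^{\beta-1}\le1$, which means $z_i\le\zeta$. Thus $z\le qy+\zeta\one$, and $N(z)\le q+\eps\le q^2$. Hence $N\le q^2\tilde N$.

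Algorithm~\ref{alg}, run with $\tilde f$, therefore returns a center $\theta_\ell$ with $N(u(\theta_\ell))\le q^4N^*$ after $O(L\eps^{-2}\ln^2(n/\eps))$ updates.

\subsection{Search over levels}
We return to the original $f$. Put $J=\lceil\ln n/\ln q\rceil$ and consider the levels
\[
q^kf(q^jR_0/n),\qquad0\le j\le2J,\quad0\le k\le J .
\]
Call a level $\ell$ \emph{successful} if $F(u(\theta_\ell)/q^6)\le\ell$.

Let $u^\circ=u(\theta^\circ)$ be any distortion vector with $F(u^\circ)\le F(u(\bar x))$. Its largest coordinate is at least $R_0/n$ by \eqref{eq:R0}. It is at most $nR_0$, because $F(u^\circ)\le nf(R_0)\le f(nR_0)$. Choose $\tau\in[1,q)$ and $0\le j\le2J$ such that the largest coordinate of $u^\circ/\tau$ is $q^jR_0/n$. Then $F(u^\circ/\tau)$ lies between $f(q^jR_0/n)$ and $n$ times this number. So some listed level $\ell^\circ$ satisfies $\ell^\circ\le F(u^\circ/\tau)\le q\ell^\circ$. By convexity,
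\[
F(u^\circ/q^2)\le\ell^\circ\le F(u^\circ).
\]
Every level $\ell\ge\ell^\circ$ therefore has $N^*\le q^2$ and is successful. In particular, the largest level is successful.

Bisection on the sorted list of distinct levels finds, in $O(\ln(J+1))=O(\ln(n/\eps))$ trials, a successful level $\ell$ that either is the smallest or has an unsuccessful predecessor. This level is at most $\ell^\circ$ for every choice of $\theta^\circ$. Consequently $F(u(\theta_\ell)/q^6)\le\ell\le\inf_\theta F(u(\theta))$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Let $n=L+1$ and identify $\R^L$ with the hyperplane $\{x\in\R^n:\sum_jx_j=1\}$. In this proof, subscripts of $x$ denote coordinates. The data are the unit vectors $e_1,\dots,e_n$. Fix a small $\sigma>0$. Let $b$ be a permutation of $(\sigma,2\sigma,\dots,n\sigma)$ with $b_1=\sigma$ and $b_2=2\sigma$. Define $\phi=\phi_0+\sigma\phi_1$, where
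\[
\phi_0(x)=\max_p\Bigl\{-\ip p{x+b}-\frac\sigma2\|p\|^2\Bigr\},\qquad\phi_1(x)=\sqrt{1+\|x\|^2},
\]
and $p$ ranges over probability vectors. The maximizer $p(x)$ is unique, so $\phi_0$ is differentiable with gradient $-p(x)$. Thus $\phi$ is differentiable and strictly convex. If $p_j(x)>0$, optimality gives $x_j+b_j+\sigma p_j\le x_k+b_k+\sigma p_k$ for all $k$. Hence
\begin{equation}\label{eq:inactive}
x_j+b_j\ge x_k+b_k+\sigma\text{ for some }k\quad\Longrightarrow\quad p_j(x)=0 .
\end{equation}

At a data point, one of the first two coordinates is zero, so $p$ is supported on $\{1,2\}$. We choose the rest of $b$ during the run. At the $t$-th evaluation point $x$, take an unassigned index $k$ with the smallest $x_k$, and set $b_k=(t+2)\sigma$. By \eqref{eq:inactive}, $p(x)$ is supported on the assigned indices, however $b$ is completed. All answers are therefore consistent with any completion, and we fix one. Let $I$ be the set of the $T+2$ indices assigned by the end of the run.

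For every $\theta$, with $p=p(\theta)$,
\begin{align*}
d_{\phi_0}(e_i,\theta)&=p_i+\phi_0(e_i)+\ip pb+\tfrac\sigma2\|p\|^2,\\
d_{\phi_1}(e_i,\theta)&=\sqrt2-\frac{1+\theta_i}{\sqrt{1+\|\theta\|^2}}\in[0,2\sqrt2].
\end{align*}
Since $-5\sigma/2\le\phi_0(e_i)\le0$, it follows that $|u_i(\theta)-p_i(\theta)|\le\zeta:=(n+4)\sigma$.

Now let $\theta$ be the output. For $i\notin I$, we have $u_i\le\zeta$ at all data points and evaluation points, so $u_i(\theta)\le\zeta$ by Lemma~\ref{lem:basic}(ii). As $\sum_iu_i(\theta)\ge1-n\zeta$, we get $\sum_{i\in I}u_i(\theta)\ge1-2n\zeta$. By H\"older's inequality, the power mean of $u(\theta)$ is at least
\[
n^{-1/\beta}(T+2)^{1/\beta-1}(1-2n\zeta).
\]
On the other hand, let $\theta^*$ be the point of the hyperplane at which $\theta^*+b$ is a constant vector. There $p$ is uniform, so the power mean is at most $1/n+\zeta$. The ratio of these two bounds tends to $(n/(T+2))^{1-1/\beta}$ as $\sigma\to0$, and so exceeds $C$ for small $\sigma$. \qed

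\begin{thebibliography}{99}
\bibitem{kj} B.~Kulis, M.~I.~Jordan, Revisiting k-means: new algorithms via Bayesian nonparametrics, in: ICML, 2012.
\bibitem{banerjee} A.~Banerjee, S.~Merugu, I.~S.~Dhillon, J.~Ghosh, Clustering with Bregman divergences, J. Mach. Learn. Res. 6 (2005) 1705--1749.
\bibitem{kw} M.~Kobayashi, K.~Watanabe, Generalized Dirichlet-process-means for $f$-separable distortion measures, arXiv:1901.11331.
\bibitem{kw2} M.~Kobayashi, K.~Watanabe, Unbiased estimation equation under $f$-separable Bregman distortion measures, arXiv:2010.12286.
\bibitem{aftab} K.~Aftab, R.~Hartley, Convergence of iteratively re-weighted least squares to robust M-estimators, in: WACV, 2015.
\bibitem{beck} A.~Beck, S.~Sabach, Weiszfeld's method: old and new results, J. Optim. Theory Appl. 164 (2015) 1--40.
\bibitem{karlovitz} L.~A.~Karlovitz, Construction of nearest points in the $L^p$, $p$ even, and $L^\infty$ norms. I, J. Approx. Theory 3 (1970) 123--127.
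\bibitem{adil} D.~Adil, R.~Peng, S.~Sachdeva, Fast, provably convergent IRLS algorithm for $p$-norm linear regression, in: NeurIPS, 2019.
\bibitem{vellal} A.~Vellal, S.~Chakraborty, J.~Xu, Bregman power k-means for clustering exponential family data, arXiv:2206.10860.
\bibitem{nock} R.~Nock, F.~Nielsen, Fitting the smallest enclosing Bregman ball, in: ECML, 2005, pp. 649--656.
\bibitem{bc} M.~B\u{a}doiu, K.~L.~Clarkson, Smaller core-sets for balls, in: SODA, 2003, pp. 801--802.
\bibitem{fw} M.~Frank, P.~Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95--110.
\bibitem{jaggi} M.~Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, in: ICML, 2013.
\bibitem{lsw} Y.~T.~Lee, A.~Sidford, S.~C.-W.~Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, in: FOCS, 2015.
\bibitem{logoracle} Logarithmic oracle complexity for convex minimization with linear oracles, arXiv:2612.41315.
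\bibitem{gk} M.~D.~Grigoriadis, L.~G.~Khachiyan, Coordination complexity of parallel price-directive decomposition, Math. Oper. Res. 21 (1996) 321--340.
\bibitem{garg} N.~Garg, J.~K\"onemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, SIAM J. Comput. 37 (2007) 630--652.
\bibitem{rock} R.~T.~Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{kms} T.~Kesselheim, M.~Molinaro, S.~Singla, Supermodular approximation of norms and applications, in: STOC, 2024.
\bibitem{ny} A.~S.~Nemirovski, D.~B.~Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\end{thebibliography}
\end{document}
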